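# On Universal Sequential Classification of Markov Sources: Disjoint Cycles and the Limits of the Rényi Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—For i.i.d. sources, Hsu, Li and Wang found a sequential classifier that has expected stopping time at most $n$ under every pair of distributions and attains the optimal error exponents, which are Rényi divergences, at all pairs. We determine how far this extends to stationary Markov sources on a known finite, strongly connected graph, when the time bound must hold for every chain on the graph. If the graph has no two vertex-disjoint cycles, the Rényi divergence rates are attainable. Otherwise, no positive fraction of them is attainable at all pairs. We characterize the attainable exponents by a quadratic inequality, under a regularity condition: the exponents must stay bounded away from zero when one source is fixed and the other stays away from it. The best regular exponent at a given pair is a harmonic mean of divergences. When there are two disjoint cycles, no family of tests attains it at all pairs. For unconstrained chains on $d\ge3$ states, the largest fraction of it that one family attains everywhere is exactly $d/(4d-3)$, whatever the ratio of training to testing samples.

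## I. INTRODUCTION

A sequential test can spend extra time on ambiguous data at little cost, provided that such data are rare. This is why Wald's test [1], [2] has no trade-off between its two error exponents. A natural question is how much of this advantage remains when the hypotheses are known only through training sequences, as in the fixed-length formulation of Gutman [3] and the semi-sequential one of Haghifam *et al.* [4].

The closest work is that of Hsu, Li and Wang [5]. There, a testing sequence and two training sequences arrive sequentially, each training sequence at $\alpha$ times the rate of the testing sequence. The expected stopping time must be at most $n$ for all pairs of distributions. Their Sequential Type Matching Test (STMT) waits until the testing type matches a training type. It attains the Rényi divergences of order $\frac{\alpha}{1+\alpha}$ at every pair, and these are optimal. Li and Wang [6] added constraints on the type-I exponent and treated general composite hypotheses. Related results hold for outlier detection [7] and sequence matching [8].

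However, [5]–[8] concern i.i.d. samples, for which two long sequences from one source rarely look different. Two runs of one slowly mixing Markov chain may spend the whole observation period in disjoint parts of the state space. A test with a universal time bound cannot wait for them to agree. This difficulty does not arise in the sequential tests for Markov chains of Fields *et al.* [9] and Sethi *et al.* [10], which constrain the error probability and allow the expected time to depend on the chain.

We study the expected-stopping-time constraint of [5] for stationary Markov chains on a known graph, with no bound on the mixing time. There are three contributions.

Firstly, we characterize the achievable exponents, viewed as functions of the pair of sources, among all functions that are *regular* in the sense of Definition 2. The criterion is a quadratic inequality over reducible chains, although all admissible sources are irreducible.

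Secondly, we find the best exponent $E^*$ that a regular achievable function can approach at a given pair. A single family of tests is within a factor of four of $E^*$ everywhere. If the model allows memory of order $r$, then $E^*$ at a fixed pair of i.i.d. sources decays exponentially in $r$, at a rate equal to their Chernoff information.

Finally, we show that the theorem of [5] extends exactly when the graph has no two vertex-disjoint cycles. For unconstrained chains on $d\ge3$ states, the largest fraction of $E^*$ attainable at all pairs is $d/(4d-3)$. These two statements need no regularity assumption on the tests.

Source-dependent target exponents, and the largest universally attainable fraction of a target, come from the competitive approach of Feder and Merhav [11] and Levitan and Merhav [12], which is also used in [6].

*Notation:* Logarithms are natural and $\|\cdot\|$ is the entrywise $\ell_1$ norm. For a matrix $M$, $\rho(M)$ is its spectral radius and $M|_U$ is its principal submatrix on $U$.

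## II. PROBLEM FORMULATION

Let $G=(\mathcal X,\mathcal E)$ be a strongly connected directed graph with $d\ge2$ vertices, other than a single cycle. Loops are allowed and count as cycles. Let $K$ be the largest number of vertex-disjoint directed cycles in $G$. Unconstrained chains correspond to the *complete* graph $\mathcal E=\mathcal X^2$, for which $K=d$.

Let $\mathcal M$ be the set of transition matrices that are positive exactly on $\mathcal E$, and let $\overline{\mathcal M}$ be its closure. The unknown pair $P=(P_0,P_1)$ belongs to
$$\mathcal D=\{(P_0,P_1)\in\mathcal M^2:P_0\ne P_1\}.$$
The sequences $X,T_0,T_1$ are independent stationary Markov chains indexed from $0$. Under $\mathcal H_\theta$, their transition matrices are $P_\theta,P_0,P_1$. Fix $\alpha>0$. By time $k$, the observer has seen $k$ transitions of $X$ and $N_k=\lceil\alpha k\rceil$ transitions of each training sequence.

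*Definition 1 (Universal Family):* A test consists of a stopping time $\tau$ and a decision $\delta\in\{0,1\}$ determined by the data up to $\tau$. A family $\{(\tau_n,\delta_n)\}$ is *universal* if
$$\mathbb E_\theta[\tau_n]\le n\qquad\text{for all } n,\ \theta\in\{0,1\},\ P\in\mathcal D. \tag{1}$$
Its error exponents are $e_\theta(P)=\liminf_n-\frac1n\log\mathbb P_\theta\{\delta_n\ne\theta\}$.

*Definition 2 (Profiles):* A *profile* is a function $\lambda:\mathcal D\to(0,\infty)$. A pair of profiles $(\lambda_0,\lambda_1)$ is *achievable* if some universal family satisfies
$$e_0(P_0,P_1)\ge\lambda_0(P_0,P_1),\qquad e_1(P_0,P_1)\ge\lambda_1(P_1,P_0)$$
on all of $\mathcal D$. A single profile $\lambda$ is achievable if $(\lambda,\lambda)$ is. A profile is *regular* if, for every $W\in\mathcal M$ and $\eta>0$,
$$\inf\{\lambda(V,W):V\in\mathcal M,\ \|V-W\|\ge\eta\}>0 .$$

*Remark 1:* The first argument of a profile is always the source of the testing sequence. Regularity asks that a fixed wrong source be rejected with an exponent bounded away from zero whenever the true source is not close to it.

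## III. PRELIMINARIES

### A. Circulations and Types

For a probability distribution $Q$ on $\mathcal E$, let $\bar Q(x)=\sum_yQ(x,y)$. For $V\in\overline{\mathcal M}$, write $(\bar Q\otimes V)(x,y)=\bar Q(x)V(x,y)$ and
$$D(Q\|V)=\sum_{x,y}Q(x,y)\log\frac{Q(x,y)}{\bar Q(x)V(x,y)}\ \ge\ \sum_{x,y}Q(x,y)\log\frac1{V(x,y)}-\log d. \tag{2}$$
This is the KL divergence of $Q$ from $\bar Q\otimes V$. It is jointly continuous when $V$ ranges over $\mathcal M$.

We call $Q$ a *circulation* if its two marginals agree. The circulations form a compact convex set $\mathcal C$. Each one defines a stationary chain with initial law $\bar Q$ and transition probabilities $Q(x,y)/\bar Q(x)$. The probability of a finite path is continuous in $Q$. Indeed, the product formula is continuous where all edges of the path have positive mass, and the probability never exceeds the mass of any of those edges.

Each $V\in\mathcal M$ has a unique circulation $Q_V$ with $D(Q_V\|V)=0$. The map $V\mapsto Q_V$ is a homeomorphism onto the full-support circulations, which are dense in $\mathcal C$.

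A circulation is *ergodic* if its support is strongly connected. Every circulation has a unique decomposition
$$Q=\sum_i\mu_iQ_i,\qquad \mu_i>0,\quad\sum_i\mu_i=1, \tag{3}$$
into at most $K$ ergodic *components* on disjoint vertex sets. Its chain is the corresponding mixture of chains, and $D(Q\|V)=\sum_i\mu_iD(Q_i\|V)$. Sums over $i,j$ below refer to (3).

Let $\mathbb P_{A,B,C}$ be the law under which $X,T_0,T_1$ are independent stationary chains with circulations $A,B,C$. Let $A_k,B_k,C_k$ be the empirical edge distributions (types) of $X,T_0,T_1$ at time $k$.

The probability under $V$ of a $k$-step path of type $A$ is $e^{-kD(A\|V)}$ times its probability under the transition probabilities of $A$, with the same initial law. Counting types, as in [13], gives
$$\mathbb P_\theta\{Z_k\ge z\}\le\kappa(k)e^{-z}, \tag{4}$$
where $\kappa(k)=[(k+1)(N_k+1)^2]^{|\mathcal E|}$ and
$$Z_k=k\,[D(A_k\|P_\theta)+\alpha D(B_k\|P_0)+\alpha D(C_k\|P_1)].$$

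### B. Baseline Exponents

We use the standard variational formula for the spectral radius (see [14, Sec. 3.1]). For a nonnegative matrix $M$ supported in $\mathcal E$, it states that $-\log\rho(M)=\min_{Q\in\mathcal C}D(Q\|M)$, with $D$ defined by the first sum in (2). Set
$$R(P)=\min_{Q\in\mathcal C}\{D(Q\|P_0)+\alpha D(Q\|P_1)\}=-(1+\alpha)\log\rho\Big(P_0^{\frac1{1+\alpha}}\circ P_1^{\frac\alpha{1+\alpha}}\Big),$$
where the powers and the product are entrywise. This is the Rényi divergence rate of order $\frac{\alpha}{1+\alpha}$ [15]. For i.i.d. sources, it is the optimal exponent of [5]. Also set
$$S(P)=\min_{\emptyset\ne U\subsetneq\mathcal X}\{-\log\rho(P_0|_U)-\alpha\log\rho(P_1|_{U^c})\},\qquad F=\min\{R,S\}.$$
Equivalently, $S(P)$ is the minimum of $D(A\|P_0)+\alpha D(C\|P_1)$ over circulations $A,C$ on disjoint vertex sets. It is infinite if $K=1$. Both $R$ and, when finite, $S$ are attained at ergodic circulations.

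*Proposition 1:* $F$ is a regular profile, and hence so is every larger profile. For any components $Q_i,Q_j$ of a circulation, $D(Q_i\|P_0)+\alpha D(Q_j\|P_1)$ is at least $R(P)$ if $i=j$, and at least $S(P)$ if $i\ne j$.

The proof is in Appendix A.

## IV. MAIN RESULTS

The converse part of Theorem 1 and Proposition 2 are proved in Section V. The other proofs are in Appendices B–E.

### A. Achievable Profiles

*Definition 3 (Load of a Profile):* Let
$$J_P(A,B,C)=D(A\|P_0)+\alpha D(B\|P_0)+\alpha D(C\|P_1),\qquad t_\lambda(A,B,C)=\sup_{P\in\mathcal D}\frac{\lambda(P)}{J_P(A,B,C)} .$$
The *load* of $\lambda$ is
$$\Gamma(\lambda)=\sup_{Q,B\in\mathcal C}\ \sum_{i,j}\mu_i\mu_j\,t_\lambda(Q_i,B,Q_j)\in(0,\infty].$$

Intuitively, $nt_\lambda(A,B,C)$ is the time needed before declaring $\mathcal H_1$ on data of types $A,B,C$. The weights $\mu_i\mu_j$ arise because $X$ and $T_1$ choose their components independently.

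*Definition 4 (Matching Test with an Evidence Requirement):* For an integer $l\ge2$, let $\mathcal D_l$ be the set of pairs with all edge probabilities at least $1/l$ and $\|P_0-P_1\|\ge1/l$. Let $\mathcal D_{l,\theta}=\{P\in\mathcal D_l:\lambda_\theta(P)\ge1/l\}$. Hypothesis $\mathcal H_1$ is *acceptable* at a time $k\ge\sqrt n$ if
$$\min_{V\in\overline{\mathcal M}}\{D(A_k\|V)+\alpha D(C_k\|V)\}\le k^{-1/2}, \tag{5}$$
$$kJ_P(A_k,B_k,C_k)\ge(1-1/l)\,n\lambda_0(P)\quad\text{for all }P\in\mathcal D_{l,0}. \tag{6}$$
For $\mathcal H_0$, exchange $B_k$ and $C_k$, and use $\lambda_1$ and $\mathcal D_{l,1}$. The test stops when a hypothesis first becomes acceptable and declares it, breaking ties arbitrarily.

Condition (5) is a Markov version of the matching rule of STMT. Condition (6) makes the running time depend on the evidence still needed.

*Theorem 1:* If $\Gamma(\lambda_0)\le1$ and $\Gamma(\lambda_1)\le1$, then $(\lambda_0,\lambda_1)$ is achievable, by the tests of Definition 4 with $l$ growing slowly with $n$. Conversely, every achievable pair of regular profiles satisfies both inequalities.

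*Remark 2:* For regular profiles, the conditions on $\lambda_0$ and $\lambda_1$ are separate. Thus there is still no trade-off between the two types of error. The trade-off is now between different pairs of sources.

### B. The Optimal Exponent at a Given Pair

Define
$$\Psi_P(Q)=\sum_{i,j}\frac{\mu_i\mu_j}{D(Q_i\|P_0)+\alpha D(Q_j\|P_1)},\qquad E^*(P)=\Big(\sup_{Q\in\mathcal C}\Psi_P(Q)\Big)^{-1}.$$

*Theorem 2:*

1. $F$ is achievable, and $F\le E^*\le\min\{R,4S\}\le4F$.
2. Every achievable pair of regular profiles satisfies $\lambda_0,\lambda_1\le E^*$ on $\mathcal D$.
3. For each $(P_0,P_1)\in\mathcal D$ and $\epsilon\in(0,1)$, some achievable pair of regular profiles has $\lambda_\theta(P_\theta,P_{1-\theta})\ge(1-\epsilon)E^*(P_\theta,P_{1-\theta})$ for both $\theta$.

*Remark 3:* The family achieving $F$ attains the Rényi rate wherever $R\le S$, for example when $P_1$ is close enough to a given $P_0$. Elsewhere the loss can be large. On the complete two-state graph with $\alpha=1$, take the i.i.d. sources $(1-\epsilon,\epsilon)$ and $(\epsilon,1-\epsilon)$. Put $u=-\log(1-\epsilon)$ and $v=-\log\epsilon$. The non-ergodic circulations are the mixtures of the two loops, and equal weights maximize $\Psi_P$ among them. Hence
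$$E^*=\min\Big\{R,\ \Big(\frac1{2(u+v)}+\frac1{8u}+\frac1{8v}\Big)^{-1}\Big\}.$$
At $\epsilon=0.01$, $R\approx3.23$ while $E^*\approx0.080$.

Sources with memory $r$ are chains on the de Bruijn graph, whose vertices are the words of length $r$. Theorem 2 therefore quantifies the cost, for regular profiles, of allowing more memory in the model.

*Corollary 1:* Let $p_0\ne p_1$ be full-support distributions on a finite alphabet. Let $E_r^*$ be the value of $E^*$ at these two i.i.d. sources on the de Bruijn graph of order $r$. Put $\varepsilon_r=\sum_w\min\{p_0^{\otimes r}(w),\alpha p_1^{\otimes r}(w)\}$. For all large $r$,
$$\varepsilon_r/r\le E^*_r\le16\varepsilon_r .$$
In particular, $-\frac1r\log E_r^*$ converges to the Chernoff information of $p_0$ and $p_1$.

### C. Optimality at All Pairs

Let $\xi^*$ be the largest $\xi$ for which $\xi E^*$ is achievable. Since $E^*$ is regular, Theorem 1 gives $\xi^*=1/\Gamma(E^*)$.

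*Theorem 3:* For every $\alpha>0$:

1. If $K=1$, then $E^*=R$ and this profile is achievable.
2. If $K\ge2$, then $\xi R$ is not achievable for any $\xi>0$, and
$$\frac K{4K-3}\le\xi^*<1 .$$
3. For the complete graph with $d\ge3$,
$$\xi^*=\frac d{4d-3}.$$

The first case includes run-length-limited sources, in which every cycle passes through one state. The second already includes unconstrained binary chains. With three states, the failure occurs even if errors are evaluated only at i.i.d. sources.

*Proposition 2:* On the complete graph with $d\ge3$, every universal family satisfies
$$\inf\frac{e_\theta(P_0,P_1)}{R(P_\theta,P_{1-\theta})}=0,$$
where the infimum is over $\theta$ and the i.i.d. pairs in $\mathcal D$.

*Remark 4 (Scope):* For $K\ge2$, the exact value of $\xi^*$ is determined here only for complete graphs with $d\ge3$. For profiles that are not regular, we prove only the sufficiency part of Theorem 1. Stationarity is used in both directions.

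## V. PROOF OF CONVERSE

We begin with two lemmas about an arbitrary universal family. The second is the usual change-of-measure argument.

*Lemma 1:* For all $Q,B\in\mathcal C$,
$$\mathbb E_{Q,B,Q}[\tau_n]=\sum_{i,j}\mu_i\mu_j\mathbb E_{Q_i,B,Q_j}[\tau_n]\le n .$$

*Proof:* If $Q$ and $B$ are distinct and have full support, this is (1) under $\mathcal H_1$. Such pairs are dense in $\mathcal C^2$. For fixed $k$, the expectation of $\min\{\tau_n,k\}$ is continuous in $(Q,B)$, so it is always at most $n$. Let $k\to\infty$. ∎

*Lemma 2:* Let $A,B,C$ be ergodic, and put $J=D(A\|P_\theta)+\alpha D(B\|P_0)+\alpha D(C\|P_1)$. If $s>0$ and $sJ<e_\theta(P)$, then
$$\mathbb P_{A,B,C}\{\tau_n\le sn,\ \delta_n\ne\theta\}\to0 .$$

*Proof:* Let $\ell_k$ be the log-likelihood ratio of $\mathbb P_{A,B,C}$ to $\mathbb P_\theta$ at time $k$. By the ergodic theorem, $\ell_k/k\to J\ge0$ almost surely under $\mathbb P_{A,B,C}$. Hence $n^{-1}\max_{k\le sn}\ell_k\to sJ$. Choose $\gamma\in(sJ,e_\theta(P))$. The probability in question is at most
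$$\mathbb P_{A,B,C}\Big\{\max_{k\le sn}\ell_k>n\gamma\Big\}+e^{n\gamma}\,\mathbb P_\theta\{\delta_n\ne\theta\},$$
and both terms vanish. ∎

### A. Converse Part of Theorem 1

By symmetry, it suffices to show that for all $Q,B\in\mathcal C$,
$$\sum_{i,j}\mu_i\mu_jt_{\lambda_0}(Q_i,B,Q_j)\le1 . \tag{7}$$
The left side is lower semicontinuous in $B$. We may therefore assume that $B=Q_W$ for some $W\in\mathcal M$, and that $B\ne Q$. Fix $i,j$.

We first show that the test cannot declare $\mathcal H_0$ in linear time under $\mathbb P_{Q_i,B,Q_j}$. Let $V^\epsilon\in\mathcal M$ be the transition matrix of $(1-\epsilon)Q+\epsilon B$. As $\epsilon\to0$, it stays away from $W$, because its circulation tends to $Q\ne B$. Regularity gives $c>0$ such that, for all small $\epsilon$,
$$e_1(W,V^\epsilon)\ge\lambda_1(V^\epsilon,W)\ge c .$$
On the other hand, $V^\epsilon(x,y)\to Q(x,y)/\bar Q(x)$ whenever $\bar Q(x)>0$. Thus
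$$D(Q_i\|V^\epsilon)+\alpha D(B\|W)+\alpha D(Q_j\|V^\epsilon)\to0 .$$
For every $s>0$, Lemma 2 with $\theta=1$ and sufficiently small $\epsilon$ now yields
$$\mathbb P_{Q_i,B,Q_j}\{\tau_n\le sn,\ \delta_n=0\}\to0 .$$

Next let $0<s<t_{\lambda_0}(Q_i,B,Q_j)$. Some $P$ satisfies $sJ_P(Q_i,B,Q_j)<\lambda_0(P)\le e_0(P)$. Lemma 2 with $\theta=0$ gives
$$\mathbb P_{Q_i,B,Q_j}\{\tau_n\le sn,\ \delta_n=1\}\to0 .$$
Consequently $\liminf_n\mathbb E_{Q_i,B,Q_j}[\tau_n]/n\ge t_{\lambda_0}(Q_i,B,Q_j)$. Lemma 1 gives (7). ∎

### B. Proof of Proposition 2

Let $I_x$ be the unit mass on the loop at $x$. Take three states $1,2,3$, and apply Lemma 1 with $Q=(I_1+I_3)/2$ and $B=I_2$. The constant path $X\equiv1$, $T_0\equiv2$, $T_1\equiv3$ has probability $1/4$, so $\tau_n\le4n$ on this path.

Suppose the decision on this path is $1$ for infinitely many $n$. Take full-support i.i.d. sources such that $p_0$ tends to the uniform distribution on $\{1,2\}$ and $p_1$ tends to the point mass at $3$. For those $n$, the type-I error probability is at least the probability of following the constant path until time $4n$. Hence $e_0\le4(1+\alpha)\log2+o(1)$. Meanwhile $R\to\infty$, since the limiting supports are disjoint.

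If the decision is $0$ infinitely often, argue in the same way for $e_1$, with $p_1$ tending to the uniform distribution on $\{1,3\}$ and $p_0$ to the point mass at $2$. ∎

## REFERENCES

[1] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, 1945.

[2] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, 1948.

[3] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] M. Haghifam, V. Y. F. Tan, and A. Khisti, "Sequential classification with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[5] C.-Y. Hsu, C.-F. Li, and I.-H. Wang, "On universal sequential classification from sequentially observed empirical statistics," *IEEE Information Theory Workshop*, 2022.

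[6] C.-F. Li and I.-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213.

[7] J. Diao and L. Zhou, "Sequential outlier hypothesis testing under universality constraints," arXiv:2404.14221.

[8] L. Zhou, Q. Wang, Y. Wei, and J. Wang, "Large deviations for sequential tests of statistical sequence matching," arXiv:2506.03976.

[9] G. Fields, T. Javidi, and S. Shekhar, "Sequential one-sided hypothesis testing of Markov chains," arXiv:2501.13187.

[10] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," arXiv:2602.17587.

[11] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] E. Levitan and N. Merhav, "A competitive Neyman–Pearson approach to universal hypothesis testing with applications," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

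[13] I. Csiszár, "The method of types," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[15] Z. Rached, F. Alajaji, and L. L. Campbell, "Rényi's divergence and entropy rates for finite alphabet Markov sources," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[16] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[17] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

## APPENDIX

### A. Proof of Proposition 1

The bounds on components follow from the variational forms of $R$ and $S$.

Fix $W\in\mathcal M$. Every proper principal submatrix of an irreducible stochastic matrix has spectral radius less than $1$. Hence $S(V,W)$ has a positive lower bound depending only on $W$.

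Suppose that $R(V_m,W)\to0$, with minimizers $Q^m$. Then $D(Q^m\|W)\to0$, so $Q^m\to Q_W$ by compactness. Also, Pinsker's inequality gives $\|Q^m-\bar Q^m\otimes V_m\|\to0$. Since $Q_W$ has full support, $V_m\to W$. This proves positivity and regularity. ∎

### B. Achievability Part of Theorem 1

*1) Two Lemmas:* The converse used chains that never switch between components. For achievability we must also control chains that switch on any time scale. The following lemma does this without a mixing assumption.

*Lemma 3:* Let $(Y_h)_{h\in\mathbb Z}$ be stationary, with $0<y'\le Y_h\le y$ for constants $y',y$. For $L>0$, let $\nu=\min\{h\ge1:Y_0+\dots+Y_{h-1}\ge L\}$. Then
$$\mathbb E[\nu]\le(L+y)\,\mathbb E[1/Y_0].$$

*Proof:* For $a\le b$, let $\chi_{a,b}$ be the indicator of $Y_a+\dots+Y_{b-1}<L$, with an empty sum equal to zero. Then $\nu=\sum_{h\ge0}\chi_{0,h}$. Multiply the $h$-th term by $\frac12(Y_h/Y_0+Y_0/Y_h)\ge1$, and shift the indices of the second part by $-h$. Stationarity gives
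$$\mathbb E[\nu]\le\frac12\mathbb E\Big[\frac1{Y_0}\sum_{h\ge0}\chi_{0,h}Y_h\Big]+\frac12\mathbb E\Big[\frac1{Y_0}\sum_{h\ge0}\chi_{-h,0}Y_{-h}\Big].$$
The first inner sum is $Y_0+\dots+Y_{\nu-1}\le L+y$. The second is at most $Y_0+L$. ∎

*Lemma 4:* For each compact $\mathcal D'\subset\mathcal D$ there are $c>0$ and $k_0$ with the following property. If $k\ge k_0$ and (5) holds, then $J_P(A_k,B_k,C_k)\ge c$ for all $P\in\mathcal D'$.

*Proof:* Otherwise, take counterexamples with $k\to\infty$ and $J_P\to0$, and pass to convergent subsequences. The limits $A,C$ of the types are circulations. By (5) and Pinsker's inequality, $A=\bar A\otimes V$ and $C=\bar C\otimes V$ for one $V\in\overline{\mathcal M}$. For the limiting pair $P\in\mathcal D'$, we also have $D(A\|P_0)=D(C\|P_1)=0$. Thus $A=Q_{P_0}$ and $C=Q_{P_1}$. Both have full support, so $P_0=V=P_1$, a contradiction. ∎

*2) Expected-Stopping-Time Universality:* Fix $l$ large enough that $\mathcal D_{l,0}$ and $\mathcal D_{l,1}$ are nonempty, and put $\xi=1-1/l$. We prove
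$$\limsup_{n\to\infty}\ \sup_{\theta,\,P\in\mathcal D}\ \mathbb E_\theta[\tau_n]/n\le\xi . \tag{8}$$

By symmetry, consider $\mathcal H_1$, with any sequence of true pairs $(W_n,V_n)$. Write $\mathbb E^{(n)}$ for the corresponding expectation. By compactness, it suffices to treat subsequences along which
$$V_n\to V,\qquad W_n\to W,\qquad Q_{V_n}\to Q,\qquad Q_{W_n}\to B .$$
Here $V,W\in\overline{\mathcal M}$, $Q=\bar Q\otimes V$ and $B=\bar B\otimes W$.

*Step 1: The matching condition.* Let $\sigma=1+\sup\{k:Z_k>\sqrt k\}$, where $Z_k$ is evaluated at the true pair and $\sup\emptyset=0$. By (4),
$$\mathbb E^{(n)}[\sigma]\le1+\sum_kk\,\kappa(k)e^{-\sqrt k}<\infty$$
uniformly in $n$. Condition (5) holds at every $k\ge\sigma$.

Since $\Gamma(\lambda_0)\le1$, we have $\lambda_0(P)\le J_P(A,A,A)$ for any fixed ergodic $A$. So $\lambda_0$ is bounded on the compact set $\mathcal D_l$. By Lemma 4, there is $s\ge1$ such that, for large $n$, (5) implies (6) whenever $k\ge sn$.

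*Step 2: An additive lower bound on the evidence.* Let $g_{V,P_0}(x)\ge0$ be the KL divergence of row $x$ of $V$ from row $x$ of $P_0$, and similarly for other matrices. Put
$$\Sigma_k(P)=\sum_{u<k}g_{V,P_0}(X_u)+\sum_{u<N_k}\big[g_{W,P_0}(T_{0,u})+g_{V,P_1}(T_{1,u})\big].$$
The summands are bounded uniformly over $P\in\mathcal D_l$.

For $k\ge\max\{\sigma,\sqrt n\}$, we have $Z_k/k\le n^{-1/4}$. By Pinsker's inequality, $A_k,B_k,C_k$ are then within a deterministic $o(1)$ of $\bar A_k\otimes V$, $\bar B_k\otimes W$, $\bar C_k\otimes V$, respectively. Uniform continuity of $J$, together with $|N_k-\alpha k|\le1$, gives deterministic $\epsilon_n\to0$ such that, for these $k$,
$$kJ_P(A_k,B_k,C_k)\ge\Sigma_k(P)-\epsilon_nk\qquad\text{for all }P\in\mathcal D_l. \tag{9}$$

*Step 3: Blocks.* Fix $\eta>0$ and an integer $m\ge\max\{1,1/\alpha\}$. Divide $X$ into consecutive blocks of $m$ symbols, and each training sequence into blocks of $\lfloor\alpha m\rfloor$ symbols. Let $\Sigma^{(h)}(P)$ be the sum of the terms of Step 2 over the three blocks with index $h$. Define
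$$Y_h=\eta m+\inf_{P\in\mathcal D_{l,0}}\frac{\Sigma^{(h)}(P)}{\lambda_0(P)} .$$
After extending the chains to negative times, $(Y_h)$ is stationary. It satisfies $\eta m\le Y_h\le y$ with $y$ independent of $n$. Define $\nu$ as in Lemma 3, with $L=(\xi+\eta s+\eta)n$.

We claim that, for large $n$, $\mathcal H_1$ is acceptable at $k=\max\{\sigma,\lceil\sqrt n\rceil,m\nu\}$. If $k\ge sn$, this follows from Step 1. If $k<sn$, nonnegativity of the summands gives, for all $P\in\mathcal D_{l,0}$,
$$\frac{\Sigma_k(P)}{\lambda_0(P)}\ge L-\eta m\nu\ge(\xi+\eta)n,\qquad\frac{\epsilon_nk}{\lambda_0(P)}\le\epsilon_nsln\le\eta n .$$
Then (9) implies (6), which proves the claim.

Thus $\tau_n\le\sigma+\lceil\sqrt n\rceil+m\nu$. The variable $Y_0$ is a fixed function of finitely many symbols, so $\mathbb E^{(n)}[1/Y_0]\to\mathbb E_{Q,B,Q}[1/Y_0]$. Lemma 3 yields
$$\limsup_n\mathbb E^{(n)}[\tau_n]/n\le(\xi+\eta s+\eta)\,\mathbb E_{Q,B,Q}[m/Y_0]. \tag{10}$$

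*Step 4: Long blocks.* Condition on the components $(Q_i,B',Q_j)$ chosen by the three limiting chains. As $m\to\infty$, the state frequencies in the first blocks converge almost surely. We have $Q_i=\bar Q_i\otimes V$, and similarly for $B'$ and $Q_j$. Since the coefficients $g/\lambda_0$ are uniformly bounded on $\mathcal D_{l,0}$,
$$\frac{Y_0}m\to\eta+\inf_{P\in\mathcal D_{l,0}}\frac{J_P(Q_i,B',Q_j)}{\lambda_0(P)}\ \ge\ \frac1{t_{\lambda_0}(Q_i,B',Q_j)} .$$
Also $m/Y_0\le1/\eta$. Bounded convergence and averaging over the components give
$$\lim_m\mathbb E_{Q,B,Q}[m/Y_0]\le\Gamma(\lambda_0)\le1 .$$
Letting $m\to\infty$ and then $\eta\to0$ in (10) proves (8).

By (8), there is a strictly increasing sequence $(n_l)$ such that the test with parameter $l$ satisfies (1) for all $n\ge n_l$. Use $l(n)=\max\{l:n_l\le n\}$. For the finitely many remaining $n$, stop at time $1$. The resulting family is universal, and $l(n)\to\infty$.

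*3) Error Exponents:* Fix $P\in\mathcal D$, and take $c,k_0$ from Lemma 4 for $\mathcal D'=\{P\}$. For large $n$, $P\in\mathcal D_{l(n),0}$ and $n^2\ge k_0$. Under $\mathcal H_0$, we have $Z_k=kJ_P(A_k,B_k,C_k)$. Use (6) for errors at times $k\le n^2$, and Lemma 4 for later errors. By (4),
$$\mathbb P_0\{\delta_n=1\}\le\sum_{k\le n^2}\kappa(k)e^{-(1-1/l(n))n\lambda_0(P)}+\sum_{k>n^2}\kappa(k)e^{-ck}.$$
Hence $e_0(P)\ge\lambda_0(P)$. The argument for $e_1$ is symmetric. ∎

### C. Proof of Theorem 2

*Part 1:* By Proposition 1, $t_F(Q_i,B,Q_j)\le1$ for all components. Thus $\Gamma(F)\le1$, and $F$ is achievable. The same proposition gives $\Psi_P\le1/F(P)$, so $E^*\ge F$. An ergodic minimizer for $R(P)$ has $\Psi_P=1/R(P)$. If $S(P)<\infty$, take ergodic minimizers $A,C$ for it. Then $\Psi_P((A+C)/2)\ge1/(4S(P))$.

*Part 2:* Taking $B=Q_{P_0}$ in Definition 3 shows that $\Gamma(\lambda)\ge\lambda(P)/E^*(P)$. Apply Theorem 1.

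*Part 3:* Let $\lambda_0=\epsilon F+(1-\epsilon)E^*(P)\mathbb 1_{\{P\}}$. This profile is regular, and
$$t_{\lambda_0}(Q_i,B,Q_j)\le\epsilon+\frac{(1-\epsilon)E^*(P)}{D(Q_i\|P_0)+\alpha D(Q_j\|P_1)} .$$
Therefore $\Gamma(\lambda_0)\le1$. Define $\lambda_1$ in the same way from $(P_1,P_0)$, and apply Theorem 1. ∎

### D. Proof of Theorem 3

If $K=1$, then $S=\infty$, and Theorem 2 gives part 1.

In general, $E^*\le\min\{R,4S\}$. By Proposition 1, $t_{E^*}(Q_i,B,Q_j)$ is at most $1$ for $i=j$ and at most $4$ otherwise. Hence
$$\Gamma(E^*)\le\sup_Q\Big(4-3\sum_i\mu_i^2\Big)\le4-\frac3K . \tag{11}$$
Since $R$ and $E^*$ are regular, it remains to prove the required lower bounds on $\Gamma(R)$ and $\Gamma(E^*)$.

In both constructions below, $P_1$ has a set of *preferred* edges, and each other edge has probability $e^{-M}$. We let $M\to\infty$ with all other parameters fixed. Call a circulation *cheap* if its divergence from $P_1$ is at most $\sqrt M$. We use two facts.

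- By (2) and compactness, cheap circulations approach, uniformly, the set of circulations supported on preferred edges.
- The terms of $\Psi_P(Q)$ in which $Q_j$ is not cheap sum to at most $1/(\alpha\sqrt M)$.

All $o(1)$ terms are uniform in $Q$.

*1) Two Disjoint Cycles:* Let $C$ be one of two disjoint cycles, identified with its uniform circulation. Let $U$ be the set of vertices outside $C$. By strong connectivity, some vertex $x$ of $C$ has an edge leaving $C$.

Let $P_0$ give probability $e^{-L}$ to the edge of $C$ out of $x$, where $L>0$, and divide the remaining probability equally. At all other vertices, let $P_0$ be uniform on the outgoing edges. Put
$$B=Q_{P_0},\qquad a=-\log\rho(P_0|_U)\in(0,\infty),\qquad b=D(C\|P_0)\ge L/d .$$
The value $a$ does not depend on $L$. Let $A$ be an ergodic circulation on $U$ with $D(A\|P_0)=a$.

The preferred edges of $P_1$ are those of $C$ and, for each vertex in $U$, the first edge of a shortest path to $C$. The only circulation on these edges is $C$. Thus cheap circulations tend to $C$, which gives $R(P)\ge b-o(1)$.

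For large $M$, a cheap component contains every vertex of $C$. Any $Q$ therefore has at most one cheap component. If it has one, of weight $p$, its other components lie in $U$. Hence
$$\Psi_P(Q)\le\frac{p^2}b+\frac{p(1-p)}a+o(1)\le\frac1b+\frac1{4a}+o(1),$$
with $p=0$ if no component is cheap. Since $J_P(A,B,C)\to a$, we obtain
$$t_R(A,B,C)\ge\frac ba,\qquad t_{E^*}(A,B,C)\ge\frac1{a/b+1/4}.$$

For any fixed pair $P^\circ$, the function $t_{E^*}$ is everywhere at least $c=E^*(P^\circ)/\max J_{P^\circ}>0$. Use $Q=(A+C)/2$ in Definition 3 and let $L\to\infty$. This gives
$$\Gamma(R)=\infty,\qquad\Gamma(E^*)\ge1+\tfrac34c>1 .$$
Together with (11), this proves part 2.

*2) Complete Graphs:* Let $\mathcal X=\mathbb Z_d$ with $d\ge3$. The forward edges $(z,z+1)$ and the backward edges $(z,z-1)$ form disjoint sets. Let $B$ be uniform on the backward edges, and let $I_x$ be the unit mass on the loop at $x$. We show that
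$$t_{E^*}(I_x,B,I_y)\ge\begin{cases}4,&x\ne y,\\1,&x=y.\end{cases} \tag{12}$$

Fix $x,y$ and $L>\log d$, and put $\beta=\alpha(L-\log d)$. In both of the following matrices, non-preferred edges have probability $e^{-M}$.

- $P_0$ prefers the backward edges and the loop at $x$. The preferred edges at each vertex share the remaining probability equally.
- $P_1$ prefers the forward edges and the loop at $y$. This loop has probability $e^{-L}$, and the forward edges take the remaining probability.

Then
$$J_P(I_x,B,I_y)\to\alpha L+(1+\alpha/d)\log2 . \tag{13}$$
By (2), circulations tending to $I_y$ satisfy $\alpha D(\cdot\|P_1)\ge\beta-o(1)$.

Suppose $Q$ has at least two components. Each of them omits a vertex. The only circulation on the preferred edges of $P_1$ that omits a vertex is $I_y$. So cheap components tend to $I_y$, and for large $M$ there is at most one, of weight $p$. It follows that $\Psi_P(Q)\le p/\beta+o(1)$. If $x\ne y$, the divergence of the cheap component from $P_0$ tends to infinity by (2). Its diagonal term then vanishes, and
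$$\Psi_P(Q)\le\frac{p(1-p)}\beta+o(1)\le\frac1{4\beta}+o(1).$$

Suppose instead that $Q$ is ergodic, so that $\Psi_P(Q)\le1/R(P)$. If $x\ne y$, no edge is preferred by both matrices, and (2) gives $R(P)\to\infty$. If $x=y$, then $R(P)$ is bounded, as evaluation at $I_y$ shows. The loop at $y$ is the only edge preferred by both matrices, so (2) forces the minimizers to tend to $I_y$. Hence $R(P)\ge\beta-o(1)$.

Thus $\liminf_ME^*(P)$ is at least $4\beta$ if $x\ne y$, and at least $\beta$ if $x=y$. Dividing by (13) and letting $L\to\infty$ proves (12).

Finally, the choice $Q=\frac1d\sum_xI_x$ gives
$$\Gamma(E^*)\ge\frac{d+4d(d-1)}{d^2}=4-\frac3d ,$$
which matches (11). ∎

### E. Proof of Corollary 1

Let $V$ be the transition matrix of an i.i.d. source $p$ on the de Bruijn graph. For a nonempty set $U$ of words, put $q=p^{\otimes r}(U^c)$. Let $w_k$ be the probability that $k$ consecutive windows of length $r$ all lie in $U$. Since the stationary law is positive, $-\log\rho(V|_U)=\lim_k-\frac1k\log w_k$.

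Disjoint windows are independent, so $w_k\le(1-q)^{\lfloor k/r\rfloor}$. Hence $-\log\rho(V|_U)\ge q/r$.

For the other direction we use the Lovász local lemma [16, Lemma 5.1.1]. Suppose each of $k$ events has probability at most $z(1-z)^\Delta$, where $0\le z<1$, and is mutually independent of all but at most $\Delta$ of the others. The lemma states that none of them occurs with probability at least $(1-z)^k$. If $q\le1/(8r)$, it applies with $z=2q$ and $\Delta=2r-2$. Thus
$$-\log\rho(V|_U)\le-\log(1-2q)\le4q .$$

Now $\varepsilon_r=\min_U\{p_0^{\otimes r}(U^c)+\alpha p_1^{\otimes r}(U)\}$ is a constant multiple of the Bayes error probability from $r$ samples. By Chernoff's theorem [17],
$$-\frac1r\log\varepsilon_r\to-\min_{0\le s\le1}\log\sum_xp_0(x)^sp_1(x)^{1-s}>0 .$$
For large $r$, the minimizing $U$ is therefore nonempty and proper, and both of its error probabilities are at most $1/(8r)$. The two spectral bounds give $\varepsilon_r/r\le S\le4\varepsilon_r$. The rate $R$ is positive and does not depend on $r$, so $F=S$ for large $r$. Part 1 of Theorem 2 completes the proof. ∎
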